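# Sparse Formulations and Pre-Conditioners of Almost Linear Size for Conic Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Epelman and Freund showed that a data-independent symmetry measure $\mu_d$ governs how well a feasible conic linear system $Ax=b,\ x\in C_X$ can be pre-conditioned. We study what it costs to work with the pre-conditioned system. Let $\kappa_A$ be the entrywise version of the measure $\bar\chi_A$, and let $\omega_A$ be the largest order of a square block, in any simplex tableau of $A$, that has no vanishing subdeterminant. If $\kappa_A$ is bounded, then so is $\omega_A$.

We prove that when $\omega_A$ is bounded, a system in $n$ variables has an equivalent formulation with $O(n\ln^2 n)$ nonzeros. If the system is also feasible and well-posed and the norms are Euclidean, it has a formulation with condition number at most $2\mu_d/\delta$ whose operator can be applied in $n^{1+o(1)}$ exact arithmetic operations. Here $\delta$ depends only on the cone, and no formulation has condition number below $\mu_d$. Both formulations can be constructed in randomized polynomial time. We also give bounds polynomial in $\kappa_A$, with a deterministic construction. Among families of matrices defined by a minor-closed class of matroids, boundedness of $\omega_A$ is necessary: without it, some instances require $\Omega(n^2)$ operations in every formulation.

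**AMS Subject Classification:** 90C05, 90C25, 90C60, 65F08, 05B35

**Keywords:** Conditioning, Pre-conditioners, Circuit Imbalance, Sparsity

## 1 Introduction

This paper concerns equivalent formulations of the conic feasibility problem

$$(\mathrm{FP}_d):\qquad Ax=b,\quad x\in C_X, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, $C_X\subset\mathbb R^n$ is a regular cone, and $d=(A,b)$ is the data. A *pre-conditioner* is a nonsingular matrix $B$. Replacing $d$ by $Bd=(BA,Bb)$ preserves the solutions but changes Renegar's condition number $\mathcal C(d)$.

In this paper we (i) bound the size of the smallest linear dependence in a matrix in terms of data-independent measures, (ii) use this bound to construct sparse formulations, and nearly best-conditioned formulations of almost linear size, and (iii) determine the minor-closed families for which this is possible. We first review the background.

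Epelman and Freund [10] introduced the symmetry measure $\mu_d$. They proved that $\mathcal C(Bd)\ge\mu_d$ for every $B$, and that some $B$ achieves $\mathcal C(Bd)\le\sqrt m\,\mu_d/\delta$, where $\delta$ is a constant of the cone and the norm. In Euclidean norms, orthonormalizing the equations reduces the condition number to a data-independent quantity; see [1, 4, 22]. The attainable quality of a pre-conditioner is therefore well understood. Its cost is not. The orthonormalized matrix is usually dense, so each multiplication by it takes order $mn$ operations when done directly.

For network matrices this cost can be avoided, by the work of Spielman and Teng [25], which Daitch and Spielman [7] extended to generalized networks. These methods depend on an underlying graph. Kyng and Zhang [18] showed that several slightly larger sparse families are as hard as arbitrary linear systems. It is thus natural to ask which property of the affine space $\{x:Ax=b\}$, as opposed to a particular description of it, makes a good formulation cheap.

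A candidate is the measure $\bar\chi$ of Vavasis and Ye [26]. It is shown in [10] that neither of $\bar\chi$ and $\mathcal C(d)$ bounds the other. Monteiro, O'Neal and Tsuchiya [19] showed that $\bar\chi$ controls the quality of basis pre-conditioners, but their result does not bound the cost of applying them. We use the entrywise version $\kappa_A$ of $\bar\chi$, known as the circuit imbalance [5, 9], and a combinatorial measure $\omega_A\le 2\kappa_A^4+1$. The latter is also bounded for generalized networks with arbitrary gains, and for integer matrices whose nonzero subdeterminants avoid the multiples of some fixed prime.

Suppose $\omega_A<t$, with $t$ fixed. Our results are as follows.

- For every basis of $A$, some $BA$ is triangular on that basis and has $O_t(n\ln^2n)$ nonzeros (Theorem 12).
- For every positive diagonal $D$, the orthogonal projection onto the row space of $AD$ can be applied to accuracy $\epsilon$ in $n^{1+o(1)}\ln(2/\epsilon)$ operations (Theorem 18).
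- In Euclidean norms, if $(\mathrm{FP}_d)$ is feasible and $\mu_d<\infty$, some $B$ satisfies $\mathcal C(Bd)\le2\mu_d/\delta$, and an isometric copy of $BA$ can be applied in $n^{1+o(1)}$ operations (Theorem 19). For self-dual cones this condition number is within a factor of 3 of the best possible.

For arbitrary $A$ the same bounds hold with the constant depending on $t$ replaced by $O(\kappa_A^2\ln(2\kappa_A)\ln n)$. Theorem 21 shows that, for minor-closed families, the only alternative to almost linear cost is quadratic cost.

These bounds count the exact arithmetic operations needed to *use* a formulation. Constructing it takes polynomial time, not almost linear time as it does for networks.

The main step is Theorem 10: a $k$-dimensional subspace of $\mathbb R^n$ with $\omega<t$ contains a nonzero vector with $O_t((n/k)\ln n)$ nonzero entries. For the cycle space of a graph, this is the classical logarithmic bound on the girth. We derive it from a bound on the number of nearly shortest circuits.

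Gurjar and Vishnoi [15] proved such a counting bound for totally unimodular matrices, using Seymour's decomposition. Over a fixed finite field, Nelson and van Zwam [20] studied distance in minor-closed classes using the structure theory described in [13]. Davies et al. [8] applied packing arguments for set systems to girth over finite fields. Our proofs use no decomposition theorem. The bound in terms of $\omega_A$ uses a covering theorem of Geelen and Nelson [14], and the bound in terms of $\kappa_A$ is elementary.

The paper is organized as follows. Section 2 fixes notation and states the results we quote. Section 3 introduces the measures and proves the bounds on circuits. Section 4 constructs sparse formulations. Section 5 constructs the pre-conditioners and proves the lower bound. Section 6 lists open questions.

## 2 Preliminaries

Throughout, $n\ge3$, and unmarked norms are Euclidean norms or the induced operator norms. Constants in $O_t(\cdot)$ depend only on $t$.

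We use the definitions of [10]. A regular cone is closed, convex, pointed, and has nonempty interior. For a feasible instance, let

$$\mathcal H_d=\{b\theta-Ax:\ \theta\ge0,\ x\in C_X,\ \theta+\|x\|\le1\}.$$

The distance to ill-posedness $\rho(d)$ is the radius of the largest ball about $0$ in $\mathcal H_d$, and $\mathcal C(d)=\max\{\|A\|,\|b\|\}/\rho(d)$. If $\rho(d)>0$, then $\mu_d$ is the least $\mu$ with $-\mathcal H_d\subseteq\mu\mathcal H_d$. Otherwise $\mu_d=\infty$. By [10, Theorem 18 and Proposition 25],

$$1\le\mu_d=\mu_{Bd}\le\mathcal C(Bd). \tag{2}$$

By [10, Theorem 9], $(\mathrm{FP}_d)$ has a solution of norm at most $\mu_d$.

Let $C_X(1)=\{x\in C_X:\|x\|\le1\}$. The coefficient $\delta\le1$ is the radius of the largest ball about $0$ in $\operatorname{conv}(C_X(1)\cup-C_X(1))$. If $C_X$ is self-dual, every vector is a difference of two orthogonal members of $C_X$, so $\delta\ge1/\sqrt2$. The width $\tau\le1$ is the largest radius of a ball in $C_X$ centered at a unit vector, and $u$ denotes such a center.

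Now let $V$ be a subspace of a coordinate space, and let $S$ be a set of coordinates. Write

$$V|S=\{z_S:z\in V\},\qquad V[S]=\{z_S:z\in V,\ \operatorname{supp}z\subseteq S\},$$

so that $(V[S])^\perp=V^\perp|S$. Subspaces obtained by repeating these two operations are *minors* of $V$.

A set $J$ is a *basis* of $V$ if $z\mapsto z_J$ is a bijection from $V$ to $\mathbb R^J$. Then $V$ is the row space of a matrix $[I,T]$ with the identity in the columns $J$, and $T$ is a *tableau*. For the row space of $A$, the tableaux are the usual matrices $A_J^{-1}A_{J^c}$.

A nonzero vector of $V$ with inclusion-minimal support is *elementary*, and its support is a *circuit*. The *girth* $g(V)$ is the size of a smallest circuit. The following facts are standard [9, 21].

- The tableaux of $V^\perp$ are the matrices $-T^t$. The tableaux of minors of $V$ are the submatrices of tableaux of $V$.
- The ratio of two distinct nonzero coordinates of an elementary vector is an entry of some tableau.
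- Every $z\in V$ is a sum of elementary vectors whose nonzero entries agree in sign with those of $z$. Such a *conformal decomposition* can be computed in polynomially many operations.

The *cost* of a linear map is the least length of a straight-line program computing it, where a step forms $\alpha p+\beta q$ from earlier values $p,q$ and stored real constants $\alpha,\beta$. Algorithms that construct such programs use exact arithmetic, comparisons and square roots.

We rely on the following two theorems.

**Theorem 1 (Geelen and Nelson [14])** *Let $a\ge1$, and let $\mathcal M$ be a minor-closed class of matroids that omits some uniform matroid of rank $a+1$. Either $\mathcal M$ contains all $GF(q)$-representable matroids for some prime power $q$, or there is $c\ge1$ such that each rank-$r$ member of $\mathcal M$ is covered by at most $(r+1)^c$ sets of rank at most $a$.*

**Theorem 2 (Batson, Spielman and Srivastava [2])** *Let $U\in\mathbb R^{\nu\times k}$ have orthonormal columns, and let $j\ge1$ be an integer. In deterministic polynomial time one can find a matrix $S$ that selects and rescales at most $k+j$ coordinates and satisfies*

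$$I\preceq U^tS^tSU\preceq\left(\frac{\sqrt{k+j}+\sqrt k}{\sqrt{k+j}-\sqrt k}\right)^2I\preceq\left(\frac{4(k+j)}{j}\right)^2I .$$

## 3 The measures $\kappa_A$ and $\omega_A$

**Definition 3** *Let $\kappa(V)$ be the maximum of $1$ and the absolute values of all entries of all tableaux of $V$. Let $\omega(V)$ be the largest $t\ge 0$ such that some tableau has a $t\times t$ submatrix whose subdeterminants of every order are all nonzero. We write $\kappa_A$ and $\omega_A$ when $V$ is the row space of $A$.*

Both measures are unchanged by pre-conditioning and by orthogonal complementation, and neither increases under taking minors. In addition, $\omega$ is unchanged by rescaling coordinates. With $\bar\chi_A=\max_J\|A_J^{-1}A\|$, we have $\kappa_A\le\bar\chi_A\le n\kappa_A$.

### 3.1 Relations between the measures

**Proposition 4**

1. $\omega_A\le2\kappa_A^4+1$.
2. *If $A$ is integral and the prime $p$ divides none of its nonzero $m\times m$ subdeterminants, then $\omega_A\le p-1$.*
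3. *If $A$ has at most two nonzeros in each column, then $\omega_A\le3$.*

**Proof:** Let $T$ be a $t\times t$ block as in Definition 3 with $t\ge2$, and put $r_j=T_{1j}/T_{2j}$.

Pivoting on a nonzero entry inverts it, so nonzero tableau entries have absolute value at least $1/\kappa_A$. Hence $|r_j|\le\kappa_A^2$. Pivoting on $T_{2l}$ produces the nonzero entry $T_{2j}(r_j-r_l)$, so $|r_j-r_l|\ge\kappa_A^{-2}$ for $j\ne l$. This gives statement 1.

The subdeterminants of $T$ are, up to sign, ratios of $m\times m$ subdeterminants of $A$. Under the hypothesis of statement 2, the $r_j$ are therefore distinct and nonzero modulo $p$.

The hypothesis of statement 3 survives deleting a column, deleting a row, and eliminating a column by a pivot and dropping the pivot row. So the minor with tableau $T$ is spanned by $t$ rows with at most $4t$ nonzeros in total. Each nonzero vector of this minor has at least $t+1$ nonzeros, so $t\le3$. ■

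The condition $\omega(V)<t$ says that the matroid with rank function $F\mapsto\dim V|F$ has no uniform minor $U_{t,2t}$. No finite projective plane is representable over $\mathbb R$. Hence, for each $t\ge2$, Theorem 1 provides $c=c(t)$ such that

$$\omega(V)<t\ \Longrightarrow\ \text{the coordinates are covered by at most }(\dim V+1)^c\text{ sets }F\text{ with }\dim V|F<t. \tag{3}$$

**Definition 5** *Let $\mathcal L_A$ be the family of subspaces obtained from the row space of $A$ by taking minors, taking orthogonal complements, and rescaling coordinates by nonzero factors. Let $e^{\Lambda_A}$ be the maximum, over nonzero $V\in\mathcal L_A$, of the number of circuits of $V$ of size less than $2g(V)$.*

Every member of $\mathcal L_A$ has at most $n$ coordinates and has $\omega\le\omega_A$. It is also a rescaling of a subspace with $\kappa\le\kappa_A$.

### 3.2 The measure $\omega_A$ and the number of short circuits

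We first show that a subspace in which every nonzero vector has large support must have small dimension.

**Lemma 6** *Let $V\subseteq\mathbb R^S$ satisfy $\omega(V)<t$ and $g(V)\ge|S|/\beta$, where $t\ge2$ and $\beta\ge1$. Then $\dim V=O_t(\beta^{2c})$.*

**Proof:** Let $k=\dim V$. We may assume $k\ge t$. Fix a basis $J$. For each $t$-element set $I\subseteq J$, the vectors of $V$ vanishing on $J\setminus I$ form a $t$-dimensional subspace $V_I$.

Draw $t$ batches of $h=\lceil\beta\ln(2tk^t)\rceil$ independent uniform coordinates, and let $Z$ be the set drawn. If some nonzero vector of $V_I$ vanishes on all earlier batches, the next batch misses its support with probability at most $e^{-h/\beta}$. Otherwise the dimension of the space of such vectors drops. So $V_I$ contains a nonzero vector vanishing on $Z$ with probability at most $te^{-h/\beta}$. By a union bound over the at most $k^t$ sets $I$, we can fix $Z$ for which this happens for no $I$.

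Let $V'=V|(J\cup Z)$ and $W=V'^\perp$. Then $\dim W\le th$ and $\omega(W)<t$. For each $t$-element set $I\subseteq J\setminus Z$, the choice of $Z$ gives $V'[I]=\{0\}$, and so $\dim W|I=t$. Thus each set in the cover (3) for $W$ contains at most $t-1$ elements of $J\setminus Z$. It follows that

$$k\le th+(t-1)(th+1)^c=O_t\big((\beta\ln2k)^c\big)=O_t(\beta^c\sqrt k).\qquad■$$

**Theorem 7** *If $\omega_A<t$, then $\Lambda_A=O_t(\ln n)$.*

**Proof:** We may assume $t\ge2$. Let $V\in\mathcal L_A$ have girth $g$, and let $\mathcal F$ be its family of circuits of size less than $2g$. We show that $\mathcal F$ has bounded Vapnik–Chervonenkis dimension.

Take vectors $z^1,\dots,z^q\in V$ with supports in $\mathcal F$, and let $S$ be the union of the supports. Then $|S|\le2qg$ and $g(V[S])\ge g$. By Lemma 6, $\dim V[S]=O_t(q^{2c})$. By (3), $S$ is covered by $O_t(q^{2c^2})$ sets $F$, on each of which the restrictions $z^1_F,\dots,z^q_F$ span a space of dimension less than $t$.

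Call $N_i=\{j:z^j_i=0\}$ the *pattern* of coordinate $i$. For $i\in F$, choose a maximal independent subfamily of $\{z^j_F:j\in N_i\}$. An index $j$ belongs to $N_i$ exactly when $z^j_F$ lies in the span of this subfamily. So at most $(q+1)^{t-1}$ patterns occur in $F$. All coordinates outside $S$ share one pattern. The total number of patterns is therefore $O_t(q^{2c^2+t})$. Fix $q=q(t)$ large enough that this number is less than $2^q$.

Suppose $\mathcal F$ shatters a set of $2^q$ coordinates. Label them by the subsets of $\{1,\dots,q\}$. For each $j$, choose a member of $\mathcal F$ that contains exactly those labelled coordinates whose label omits $j$. All $2^q$ patterns then occur, a contradiction. The Sauer–Shelah lemma now gives $|\mathcal F|\le(n+1)^{2^q}$. ■

### 3.3 The measure $\kappa_A$ and the number of short circuits

Theorem 7 gives no useful estimate of the dependence on $t$. A different argument gives polynomial dependence on $\kappa_A$. It uses the entropy method of reducing correlations by conditioning, as in Raghavendra and Tan [24].

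**Theorem 8** $\Lambda_A=O\big(\kappa_A^2\ln(2\kappa_A)\ln^2n\big)$.

**Proof:** Write $\kappa=\kappa_A$. Rescaling does not change circuits, so it suffices to consider $V$ with $\kappa(V)\le\kappa$. Let $g=g(V)$. We have

$$\|z\|_1\ge\frac g\kappa\,|z_i|\qquad\text{for all }z\in V\text{ and all }i. \tag{4}$$

This is immediate for elementary vectors, and both sides add over a conformal decomposition.

Let $\mathcal G$ contain one elementary unit vector for each circuit of size less than $2g$. Put $h=\lceil2^{15}\kappa^2\ln(2n+1)\rceil$.

*Claim.* Every nonempty $\mathcal G'\subseteq\mathcal G$ of diameter at most $r>0$ has a subset of diameter at most $r/2$ and cardinality at least $|\mathcal G'|/(2(2n+1)^h)$.

Fix $y^0\in\mathcal G'$, let $y$ be uniform in $\mathcal G'$, and put $z=y-y^0$. Since $z$ has fewer than $4g$ nonzeros, $\|z\|_1\le w: =2r\sqrt g$. Given $z$, draw independent vectors $\xi_1,\xi_2,\dots$, each equal to $\operatorname{sign}(z_i)e_i$ with probability $|z_i|/w$ and to $0$ with the remaining probability. Thus $\mathbb E[\xi_j\mid z]=z/w$.

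The entropies $H_j=H(\xi_{j+1}\mid\xi_1,\dots,\xi_j)$ lie in $[0,\ln(2n+1)]$. By exchangeability,

$$I(\xi_{j+1};\xi_{j+2}\mid\xi_1,\dots,\xi_j)=H_j-H_{j+1}.$$

Fix $j<h$ for which this mutual information is at most $\ln(2n+1)/h$. Let $\bar z$ and $\Sigma$ be the mean and covariance of $z$ conditional on $\xi_1,\dots,\xi_j$.

The conditional cross-covariance of $\xi_{j+1}$ and $\xi_{j+2}$ is $\Sigma/w^2$. The sum of the absolute values of its entries is at most the $\ell_1$ distance between their joint law and the product of its marginals. Pinsker's and Jensen's inequalities give

$$\mathbb E\sum_{i,l}|\Sigma_{li}|\le w^2\sqrt{2\ln(2n+1)/h}\le\frac{gr^2}{32\kappa}.$$

Every column of $\Sigma$ lies in $V$. By (4), $\sum_l|\Sigma_{li}|\ge(g/\kappa)\Sigma_{ii}$ for each $i$. Hence

$$\mathbb E\|z-\bar z\|^2=\mathbb E\operatorname{tr}\Sigma\le r^2/32,$$

and $\|z-\bar z\|\le r/4$ with probability at least $1/2$. Since $\bar z$ takes at most $(2n+1)^h$ values, that many balls of radius $r/4$ cover at least half of $\mathcal G'$. This proves the claim.

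Now let $y,y'\in\mathcal G$ be distinct. Some coordinate $i$ lies in the support of $y$ but not of $y'$, and $|y_i|\ge1/(\kappa\sqrt{2g})$. By (4),

$$\|y-y'\|\ge\frac{\|y-y'\|_1}{2\sqrt g}\ge\frac1{2\sqrt2\,\kappa^2}>\frac1{4\kappa^2}.$$

Starting from $r=2$, we reach a single point after $s=\lceil\log_2(8\kappa^2)\rceil$ applications of the claim. Thus $|\mathcal G|\le(2(2n+1)^h)^s$. ■

### 3.4 The existence of short circuits and the complexity of computing one

If there are few nearly shortest circuits, then deleting a few coordinates doubles the girth. Repeated doubling of this kind is familiar from the isolation argument of Fenner, Gurjar and Thierauf [11].

Give each coordinate an independent exponential clock of rate 1. Let $V(s)$ be the subspace of vectors in $V$ that vanish on all coordinates whose clocks have rung by time $s$. Put $\lambda=2\Lambda_A+6$.

**Lemma 9** *If $V\in\mathcal L_A$ has girth $g$, then $V(\lambda/g)=\{0\}$ with probability at least $3/4$.*

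**Proof:** Divide time into stages $j=0,1,\dots$ of length $(\Lambda_A+j+2)/(2^jg)$. These lengths sum to $\lambda/g$.

Suppose that at the start of stage $j$ the current subspace has no circuit of size less than $2^jg$. It then has at most $e^{\Lambda_A}$ circuits of size less than $2^{j+1}g$. Each survives the stage with probability at most $e^{-\Lambda_A-j-2}$, and no new circuits appear. So the supposition holds at stage $j+1$, except with probability at most $e^{-j-2}$.

These probabilities sum to less than $1/4$. Once $2^jg>n$, the supposition means that the subspace is zero. ■

**Theorem 10** *Every $V\in\mathcal L_A$ of dimension $k\ge1$ on $\nu$ coordinates contains a nonzero vector with at most $\Gamma\nu/k$ nonzero entries, where $\Gamma=3\Lambda_A+8$. In particular, one may take*

$$\Gamma=O_t(\ln n)\ \text{ if }\omega_A<t,\qquad\text{or}\qquad\Gamma=O\big(\kappa_A^2\ln(2\kappa_A)\ln^2n\big). \tag{5}$$

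*Given $A$ and the operations that produce $V$, such a vector can be found*

(a) *with $\Gamma=O_t(\ln n)$ if $\omega_A<t$, by a randomized algorithm using $n^{O_t(1)}$ operations, with exponentially small failure probability;*

(b) *with $\Gamma=O(\kappa_A^3\ln(2\kappa_A)\ln^2n)$, by a deterministic algorithm using a number of operations polynomial in $n$ and $\ln\kappa_A$.*

**Proof:** Let $g=g(V)$ and $s=\lambda/g$. If $V(s)=\{0\}$, then at least $k$ clocks have rung. The expected number that have rung is at most $\nu s$. Lemma 9 gives $3k/4\le\nu\lambda/g$, which is the first assertion. Theorems 7 and 8 then give (5).

For (a), set coordinates to zero in random order and return a nonzero vector of the last nonzero subspace. This procedure is in the style of Prange [23] and Karger [16]. We show that the output has at most $2g$ nonzeros with probability at least $\frac12e^{-4\lambda}$.

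Fix a circuit $K$ of size $g$. Let $V'$ consist of the vectors of $V$ that vanish on those coordinates *outside* $K$ whose clocks have rung by time $s$. With probability at least $3/4$, at most $4\lambda$ clocks in $K$ ring by that time. Together with Lemma 9, this shows that $\dim V'\le4\lambda$ with probability at least $1/2$.

The subspace $V'$ is independent of the clocks in $K$. Hence, with probability at least $\frac12e^{-\lambda}$, both $\dim V(s)\le4\lambda$ and $K$ is still a circuit of $V(s)$.

From then on, each drop in dimension is caused by a uniformly random coordinate among those on which the current subspace is not identically zero. While there are more than $2g$ such coordinates, $K$ survives each drop with probability at least $1/2$. So, with conditional probability at least $2^{-4\lambda}$, we reach a nonzero subspace supported on at most $2g$ coordinates. The stated probability bound follows. Since $\lambda=O_t(\ln n)$, it suffices to take the best of $n^{O_t(1)}$ trials.

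For (b), undo the rescaling, so that $\kappa(V)\le\kappa_A$. For each coordinate $i$ not identically zero on $V$, solve

$$\min\{\|z\|_1:z\in V,\ z_i=1\}.$$

Splitting $z$ into positive and negative parts does not increase the circuit imbalance. So these linear programs are solvable in a number of operations polynomial in $n$ and $\ln\kappa_A$ [6, 26]. By conformal decomposition, we may take the solutions to be elementary. The least optimal value is at most $g$. The corresponding solution has all nonzero entries at least $1/\kappa_A$ in absolute value, so it has at most $\kappa_Ag$ of them. ■

**Remark 11** *The proofs of Lemma 6, Theorem 7, Lemma 9 and Theorem 10(a) use the real field only to obtain (3).*

They therefore apply to every proper minor-closed class of binary linear codes. There the subspace of dimension $O(\ln n)$ reached in the proof of (a) can be enumerated, so minimum distance is computable in randomized polynomial time. Polynomial-time computability for these classes was conjectured in [13], and a randomized algorithm for low-rank perturbations of graphic matroids appears in [12].

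## 4 Sparse formulations of $(\mathrm{FP}_d)$

From now on, $\Gamma$ denotes any of the values in Theorem 10. The next construction follows the greedy construction of weakly fundamental cycle bases in graphs [17].

**Theorem 12** *Let $V\in\mathcal L_A$ have dimension $k\ge1$ on $\nu$ coordinates, and let $J$ be any basis of $V$. Then $V$ is the row space of a $k\times\nu$ matrix $G$ with at most $\Gamma\nu(1+\ln k)$ nonzeros, such that $G_J$ is triangular for a suitable ordering of $J$. In particular, if $\omega_A<t$, then some $BA$ has $O_t(n\ln^2n)$ nonzeros and is triangular on a prescribed basis.*

**Proof:** Put $V_k=V$. For $i=k,\dots,1$, use Theorem 10 to choose a nonzero $z^i\in V_i$ with at most $\Gamma\nu/i$ nonzeros. Since $J$ is a basis, $z^i_{j_i}\ne0$ for some $j_i\in J$. Put $V_{i-1}=\{z\in V_i:z_{j_i}=0\}$. This subspace has dimension $i-1$ and, apart from zero coordinates, is a minor of $V$.

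The rows $z^k,\dots,z^1$ are upper triangular with nonzero diagonal on the columns $j_k,\dots,j_1$. Summing $\Gamma\nu/i$ over $i$ bounds the number of nonzeros. ■

For a basis $J$ of $V$, let $E_Jx$ be the unique vector of $V$ that agrees with $x$ on $J$. For $V=\{0\}$, put $E_J=0$. Let $\gamma=\Gamma\ln n$.

**Corollary 13** *The maps $E_J$ and $E_J^t$ have cost $O(\gamma\nu)$.*

**Proof:** We have $E_Jx=G^t(G_J^t)^{-1}x_J$. Applying this map or its transpose takes one sparse triangular solve and one sparse product. ■

**Remark 14** *The first bound in (5) has the optimal order, and the sparsity bound $O_t(n\ln^2 n)$ is within a factor $O(\ln n)$ of optimal.*

To see this, let the rows of $A$ span the cycle space of an oriented cubic graph with $n$ edges and girth $\Omega(\ln n)$. Then $\kappa_A=1$ and $m>n/3$, and every row of every $BA$ has $\Omega(\ln n)$ nonzeros.

## 5 Pre-conditioners of almost linear size

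Theorem 12 says nothing about conditioning. We now combine it with a recursion of the kind used by Spielman and Teng [25]. Sparsifiers of general matrices with barely more rows than columns were studied by Jambulapati and Sidford [27]. In the recursion below, passage to the orthogonal complement replaces the elimination of low-degree vertices, and Corollary 13 makes that passage cheap.

### 5.1 Approximate projections

Let $\Pi_V$ be the orthogonal projection onto $V$. Call a symmetric matrix $P$ an *$\epsilon$-projection* onto $V$ if

$$(1-\epsilon)\Pi_V\preceq P\preceq(1+\epsilon)\Pi_V .$$

For $\epsilon<1$, its range is exactly $V$. Let $\phi(V)$ be the least cost of a $\frac12$-projection onto $V$. In the next three lemmas, $V\in\mathcal L_A$ has dimension $k$ on $\nu$ coordinates.

**Lemma 15** *Suppose $Q$ is symmetric, has cost $f$, and satisfies $a\Pi_V\preceq Q\preceq aK\Pi_V$ with $a>0$ and $K\ge2$. For $0<\epsilon\le\frac12$, there is an $\epsilon$-projection onto $V$ of cost $O(\sqrt K\ln(2/\epsilon)(f+\nu))$.*

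**Proof:** Let $T_q$ be the Chebyshev polynomial of degree $q$, and put

$$p(x)=1-T_q\!\left(\frac{K+1-2x/a}{K-1}\right)\Big/\,T_q\!\left(\frac{K+1}{K-1}\right).$$

Then $p(0)=0$. For some $q=O(\sqrt K\ln(2/\epsilon))$, we have $|p-1|\le\epsilon$ on $[a,aK]$. Take $p(Q)$. ■

**Lemma 16** $\phi(V)=O\big(\ln n\,(\phi(V^\perp)+\gamma\nu)\big)$.

**Proof:** Choose a basis $J$ whose tableau has entries at most 2 in absolute value. A basis of maximum determinant has this property. Put $E=E_J$, so that $\|E\|\le2n$.

By Lemma 15, there is a $1/(8n^2)$-projection $P'$ onto $V^\perp$ of cost $O(\ln n\,(\phi(V^\perp)+\nu))$. Since $E$ is the identity on $V$,

$$E(I-P')E^t=\Pi_V+E(\Pi_{V^\perp}-P')E^t .$$

The last term is symmetric, has range in $V$, and has norm at most $1/2$. So the left side is a $\frac12$-projection onto $V$. Corollary 13 bounds its cost. ■

**Lemma 17** *For each integer $j\ge1$, there is $V'\in\mathcal L_A$ of dimension $k$ on at most $\min\{\nu,k+j\}$ coordinates such that*

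$$\phi(V)=O\!\left(\frac{k+j}j\,\big(\phi(V')+\gamma\nu\big)\right).$$

**Proof:** The case $k=0$ is trivial, and if $k+j\ge\nu$ we take $V'=V$. Otherwise, let the columns of $U$ be an orthonormal basis of $V$. Take $S$ from Theorem 2, and put $V'=SV$.

Since $S$ is injective on $V$, the selected coordinates contain a basis $J$ of $V$. Let $F$ be the map that undoes the scaling on $J$ and then applies $E_J$. Then $FSU=U$, and both $F$ and $F^t$ have cost $O(\gamma\nu)$. Moreover,

$$F\,\Pi_{V'}F^t=U(U^tS^tSU)^{-1}U^t .$$

Put $K=(4(k+j)/j)^2$. For any $\frac12$-projection $P'$ onto $V'$,

$$\frac1{2K}\Pi_V\preceq FP'F^t\preceq\frac32\Pi_V .$$

Now apply Lemma 15. ■

Let $\psi(n)=\exp(C_0\sqrt{\ln n\ln\ln n})=n^{o(1)}$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 18** *For every positive diagonal $D$ and every $0<\epsilon\le\frac12$, there is an $\epsilon$-projection onto the row space of $AD$ of cost at most*

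$$\Gamma\,n\,\psi(n)\ln(2/\epsilon).$$

*With $\Gamma$ as in Theorem 10(a) or 10(b), a program of this length can be constructed using polynomially many calls to the corresponding algorithm, and a further number of operations polynomial in $n$ and $\ln(1/\epsilon)$.*

**Proof:** Put $R=4\lceil\exp\sqrt{\ln n\ln\ln n}\,\rceil$, and let $V\in\mathcal L_A$ have $\nu$ coordinates. If $\nu\le R$, then $\phi(V)\le R\nu$ by dense multiplication.

Otherwise, put $j=\lceil\nu/R\rceil\le2\nu/R$ and perform three reductions.

1. Lemma 17 replaces $V$ by a subspace $V_1$ of codimension at most $j$, with a factor $O(R)$.
2. Lemma 16 replaces $V_1$ by $V_2=V_1^\perp$, of dimension at most $j$, with a factor $O(\ln n)$.
3. Lemma 17, with the same $j$, replaces $V_2$ by a subspace $V_3$ on at most $2j\le4\nu/R$ coordinates, with a factor $O(1)$.

Thus, for an absolute constant $C$,

$$\phi(V)\le CR\ln n\,\big(\gamma\nu+\phi(V_3)\big).$$

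Start from the row space of $AD$. The recursion has depth $\ell\le1+\ln n/\ln(R/4)$, and so

$$\phi(V)\le\sum_{i=0}^{\ell}(CR\ln n)^{i+1}\gamma n(4/R)^i\le(\ell+1)(CR\ln n)(4C\ln n)^{\ell}\,\gamma n=\Gamma n\,e^{O(\sqrt{\ln n\ln\ln n})}.$$

Lemma 15 then gives accuracy $\epsilon$.

All steps are constructive once we can find the basis used in Lemma 16. Let $U$ be an orthonormal basis matrix of the subspace. Selecting rows of $U$ greedily, by distance from the span of the rows already selected, gives a basis with $|\det U_J|\ge\nu^{-k/2}$. A pivot on a tableau entry exceeding 2 in absolute value at least doubles this determinant, which never exceeds 1. So $O(k\ln\nu)$ pivots suffice. ■

### 5.2 Nearly best pre-conditioners

The rows of $A$ may be an arbitrary basis of their span, so $B$ itself cannot be expected to be cheap. What an algorithm applies repeatedly is $BA$. We represent its range isometrically inside $\mathbb R^n$, which leaves all norms and condition numbers unchanged.

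**Theorem 19** *Suppose $C_X$ is regular, the norms are Euclidean, $(\mathrm{FP}_d)$ is feasible, and $\mu_d<\infty$. Then there is a pre-conditioner $B$ with*

$$\mu_d\le\mathcal C(Bd)\le\frac{2\mu_d}\delta, \tag{6}$$

*and an isometry $U:\mathbb R^m\to\mathbb R^n$ such that $UBA$ and its transpose have cost $O(\Gamma n\psi(n))$. If $C_X$ is self-dual, then $\mathcal C(Bd)\le3\mu_d$.*

*After the construction of Theorem 18, which depends only on $A$, the two programs and the vector $UBb$ are obtained from any solution $x_0$ of $Ax_0=b$ in $O(\Gamma n\psi(n))$ operations.*

**Proof:** Let $P$ be a $\frac16$-projection onto the row space of $A$ as in Theorem 18. Let the columns of $U$ be an orthonormal basis of that space. The matrix $A_0=U^tP$ has the same row space as $A$, so $A_0=B_0A$ with $B_0$ nonsingular. Its singular values lie in $[\frac56,\frac76]$. Put

$$b_0=B_0b,\qquad B_1=(I+b_0b_0^t)^{-1/2},\qquad B=B_1B_0 .$$

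We can write $B_1=I-\eta b_0b_0^t$, where $\eta$ depends only on $\|b_0\|$. With $v=Ub_0=Px_0$,

$$UBA=(I-\eta vv^t)P,\qquad UBb=\frac v{\sqrt{1+\|v\|^2}} .$$

This proves the assertions about cost.

The matrix $[Bb,-BA]$ times its transpose is $B_1(b_0b_0^t+A_0A_0^t)B_1$. So its singular values also lie in $[\frac56,\frac76]$. In particular, $\max\{\|BA\|,\|Bb\|\}\le\frac76$.

Let $\mathcal H=\mathcal H_{Bd}$. By (2) and the definition of $\delta$,

$$\mu_d\mathcal H\supseteq\operatorname{conv}(\mathcal H\cup-\mathcal H)\supseteq\{Bb\theta-BAx:\ |\theta|+\|x\|/\delta\le1\}.$$

The constraint on the right holds whenever $\|(\theta,x)\|\le\delta/\sqrt2$. Hence $\rho(Bd)\ge5\delta/(6\sqrt2\,\mu_d)$, and

$$\mathcal C(Bd)\le\frac{7\sqrt2}5\cdot\frac{\mu_d}\delta<\frac{2\mu_d}\delta .$$

The lower bound in (6) is (2). For self-dual cones, use $\delta\ge1/\sqrt2$. ■

The new formulation can be used to solve the system exactly, with almost linear work per iteration.

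**Corollary 20** *Under the hypotheses of Theorem 19, suppose that $A$ has been preprocessed and that $u$ and a solution $x_0$ of $Ax_0=b$ are given. Then a solution of $(\mathrm{FP}_d)$ can be computed in $O(\mu_d/\tau+\ln n)$ iterations. Each iteration uses $O(\Gamma n\psi(n))$ operations and $O(1)$ Euclidean projections onto $C_X$.*

**Proof:** Put $M=[UBb,-UBA]$, $N=\operatorname{Null}(M)$, $K=\mathbb R_+\times C_X$, and $z^0=(1,u)$.

Since $(b-Au)/2\in\mathcal H_d$, there is $(\bar\theta,\bar x)\in K$ with $\bar\theta+\|\bar x\|\le1$ and $b\bar\theta-A\bar x=-(b-Au)/(2\mu_d)$. So $N\cap(z^0+K)$ contains the point $z^0+2\mu_d(\bar\theta,\bar x)$, which is within distance $2\mu_d$ of $z^0$.

Starting at $z^0$, run $k$ steps of the accelerated projected gradient method [3] on $\|Mz\|^2$ over $z^0+K$. This gives $z^k\in z^0+K$ with $\|Mz^k\|=O(\mu_d/k)$. The nonzero singular values of $M$ lie in $[\frac56,\frac76]$. Hence $\operatorname{dist}(z^k,N)=O(\mu_d/k)$, and $I-M^tM$ has norm at most $\frac12$ on $N^\perp$.

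Let $E$ be the map $E_J$ for $\operatorname{Null}(A)$, with $J$ chosen during preprocessing as in Lemma 16. The vector $x_1=x_0-Ex_0$ is the same for every solution $x_0$ of $Ax_0=b$. Since some solution has norm at most $\mu_d$, we have $\|x_1\|\le(1+2n)\mu_d$. Therefore $\hat E(\theta,x)=(\theta,\theta x_1+Ex)$ is a linear projection onto $N$ of norm $O(n\mu_d)$. Put

$$(\theta,x)=\hat E(I-M^tM)^kz^k\in N .$$

This point is within distance $(1+2^{-k}\|\hat E\|)\operatorname{dist}(z^k,N)$ of $z^k$. That distance is at most $\tau/2$ once $k$ exceeds a suitable constant times $\mu_d/\tau+\ln n$. Then $\theta\ge\frac12$ and $x\in C_X$, so $x/\theta$ solves $(\mathrm{FP}_d)$. Doubling $k$ until this test succeeds removes the need to know $\mu_d$. ■

### 5.3 On the necessity of the hypothesis

Minors of $A$ correspond to fixing variables at zero and to eliminating variables. For families closed under these operations and defined by their linear dependences, the preceding results are sharp.

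**Theorem 21** *Let $\mathcal M$ be a minor-closed class of matroids. Consider all real matrices of full row rank whose column matroids belong to $\mathcal M$. Exactly one of the following holds.*

1. *The measure $\omega_A$ is bounded on these matrices, and Theorems 12, 18 and 19 hold for all of them with $\Gamma=O(\ln n)$, the constant depending only on $\mathcal M$.*
2. *For every even $n$, there is such a matrix $A$ with $n$ columns for which every matrix with the same null space has cost at least $n^2/8$.*

**Proof:** If $U_{t,2t}\notin\mathcal M$ for some $t$, then $\omega_A<t$ throughout, and alternative 1 holds.

Otherwise, let $n=2t$ and $A=[I,T]$, where the $t^2$ entries of $T$ are algebraically independent over $\mathbb Q$. The column matroid of $A$ is $U_{t,2t}\in\mathcal M$. Suppose a program of length $s$ computes a matrix with the same null space as $A$. The nonzero rows of its reduced echelon form are $[I,T]$. So the entries of $T$ lie in the field generated by the at most $2s$ constants of the program. Comparing transcendence degrees gives $2s\ge t^2$, which is alternative 2.

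The alternatives exclude each other for large $n$, because a $\frac12$-projection onto the row space of $A$ has the same null space as $A$. ■

## 6 Conclusions

The measures compared in [10] control different aspects of a formulation. In Euclidean norms, $\mu_d$ determines the best attainable condition number up to a constant of the cone. The entrywise version of $\bar\chi$, and more generally $\omega_A$, bounds the cost of a formulation that nearly attains it. The second conclusion requires neither a graph nor sparsity of the original data.

Three questions remain open.

1. Our construction takes polynomial time and must be repeated when the scaling $D$ changes. Can it be made fast enough for use inside an interior-point algorithm, and stable in finite precision?
2. Our bounds are polynomial in $\kappa_A$, so they give almost linear cost when $\kappa_A=n^{o(1)}$. Can the dependence be made polynomial in $\ln\kappa_A$?
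3. We have not obtained an analogue of Theorem 19 for the $\ell_1$ or $\ell_\infty$ norms. Does bounded $\kappa_A$ allow the factor $\sqrt m$ of [10] to be replaced by a polylogarithmic factor when $B$ may map into a space with such a norm and polynomial dimension?
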